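\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\underline{\mathrm{R}}}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Limits of Dynamic Graph Regression:\\ When Updating Is as Hard as Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact least squares regression over a changing graph can be maintained in $O(nm)$ time per update if each update changes the $n\times m$ matrix embedding by a matrix of constant rank. The method maintains the pseudoinverse, and it does not cover node updates of the Laplacian. We prove a converse, for exact real arithmetic with unlimited pre-processing. First, for \emph{every} update direction of rank $r$, updating the pseudoinverse in $(nm)^{1+o(1)}$ space has exactly the exponent of $m\times r$ by $r\times n$ matrix multiplication. Then, we show that updating the Laplacian pseudoinverse after a node update takes $n^{\omega-o(1)}$ amortized time in $n^{2+o(1)}$ space, so recomputation is optimal. With no space bound, $n^{2+o(1)}$ time is possible if and only if $\omega=2$. For nodes of degree $n^\rho$, it is possible if and only if $\rho$ is at most the dual exponent of matrix multiplication. Finally, unless $\omega=2$, maintaining only the regression solution under edge updates takes $n^{1+\Omega(1)}$ time, for both the adjacency matrix and the Laplacian.
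\end{abstract}

\section{Introduction}

Networks gain and lose nodes and edges, and a model fitted to a network has to follow these changes. In \emph{dynamic graph regression}, a graph with $n$ nodes is represented by an $n\times m$ matrix $M$, its \emph{matrix embedding}, and the nodes carry measured values $b\in\R^n$. After each change we want the exact solution $x=M^\dagger b$ of
\[
\min_x \|Mx-b\|_2 .
\]

Chehreghani~\cite{Che} calls an embedding \emph{update-efficient} if, roughly, each graph update changes $M$ by a matrix of constant rank. He shows that $M^\dagger$, and with it $x$, can then be updated in $O(nm)$ time. The adjacency matrix is update-efficient. He observes that the Laplacian is not, since a new node may change $\Theta(n)$ degrees. His result for the Laplacian therefore needs bounded degrees or excludes node updates. This leaves the basic question open: is low rank needed for fast updates, or is it needed only by the known update formulas?

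The difficulty is pre-processing. Computing a pseudoinverse from scratch costs $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. However, a node update brings only $n$ new numbers, and the algorithm may have prepared anything about the other $n^2$ in advance. Loading a fresh hard instance takes $n$ node updates. This gives a lower bound of only $n^{\omega-1}$ per update, which is less than the size of the pseudoinverse.

We overcome this difficulty and obtain three results. All concern amortized time and allow arbitrary pre-processing.

\begin{enumerate}
\item \emph{Rank determines the cost} (Theorem~\ref{thm:rank}). Fix any $n\times m$ matrix $U$ of rank $r$. In $(nm)^{1+o(1)}$ space, maintaining $M^\dagger$ under the updates $M\leftarrow M+\lambda U$ has exactly the exponent of an $m\times r$ by $r\times n$ product. So Woodbury's formula is optimal for every update direction.

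\item \emph{The Laplacian} (Theorem~\ref{thm:lap}). In $n^{2+o(1)}$ space, maintaining $L^\dagger$ under node updates has exponent exactly $\omega$. With unlimited space, the exponent is at least
\[
2+\tau_0,\qquad\text{where }\ \tau_0=\frac{6(\omega-2)}{12-\omega}.
\]
For updated nodes of degree at most $n^\rho$, time $n^{2+o(1)}$ is attainable exactly when $\rho\le\alpha$, where $\alpha$ is the dual exponent.

\item \emph{The solution alone} (Theorem~\ref{thm:sol}). Under edge updates, maintaining $x$ has exponent at least $1+\tau_0$, and at least $\omega-1$ in $n^{2+o(1)}$ space. This holds for both the adjacency matrix and the Laplacian.
\end{enumerate}

These statements rest on no conjecture, although they exceed the output size polynomially only if $\omega>2$. Like the upper bound of~\cite{Che}, they concern exact arithmetic on real weights. They do not apply to approximation algorithms.

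The proofs share one idea. We treat the stored numbers as unknown functions of the initial graph and differentiate the answers twice. The second derivative is a tensor of low rank, contributed by the update procedure, plus a term contributed by the memory. That term can be arbitrarily hard to compute, but its values lie in a subspace of small dimension. Once we collect the answers to enough updates, we can project this subspace away and still retain a large matrix product.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:remove} shows how to remove pre-processing. Section~\ref{sec:rank} treats general matrices, and Section~\ref{sec:graphs} treats the Laplacian and the adjacency matrix. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

The algorithm of~\cite{Che} uses the pseudoinverse formulas of Greville~\cite{Gre} and Meyer~\cite{Mey}, which are relatives of Woodbury's formula~\cite{Woo}. Ranjan, Zhang and Boley~\cite{RZB} give incremental formulas for $L^\dagger$. Sankowski~\cite{San} showed that the inverse of a nonsingular matrix can be maintained implicitly in subquadratic time per entry update. Alman, Nogler and Vassilevska Williams~\cite{ANV} recently achieved $O(n^{1.4999})$ time per update and $O(n^{0.4999})$ time per queried entry.

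Unconditional lower bounds in algebraic models with pre-processing have relied on counting independent parameters~\cite{Win,BCS}. In this way Frandsen, Hansen and Miltersen~\cite{FHM} proved $\Omega(n)$ bounds for dynamic inversion and linear systems under entry updates. Such a count cannot exceed the number of input parameters, so it cannot give a superquadratic bound for node updates.

There are also conditional bounds. The online matrix-vector conjecture~\cite{HKNS} gives almost linear bounds for entry updates, and almost quadratic bounds for combined row and column updates~\cite{BNS} and for row updates in least squares~\cite{JPW}. Abboud and Vassilevska Williams~\cite{AV} obtain $n^{\omega-1}$ bounds from triangle detection, but only when pre-processing is faster than $n^\omega$. As van den Brand, Nanongkai and Saranurak~\cite{BNS} point out, this excludes the usual algorithms, which begin by inverting the matrix. They introduced the hinted matrix-vector conjectures to obtain superlinear worst-case bounds with polynomial pre-processing, and asked for clean conjectures that capture amortized time. The conjecture behind their bound for entry updates and row queries has since been refuted~\cite{ANV}. Theorem~\ref{thm:sol} gives a smaller superlinear bound for this problem from $\omega>2$ alone, with amortization and unlimited pre-processing.

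Several of our tools are classical. Reading a bilinear algorithm off the second-order terms of a computation is due to Strassen~\cite{Str}. Finding a matrix product in a block of an inverse is standard~\cite{BCS}. Static problems were related to matrix multiplication by differentiation and degeneration in~\cite{BKL,And}. Lemma~\ref{lem:erase} follows the border substitution method of Landsberg and Micha{\l}ek~\cite{LM}. Defeating a bounded memory by asking many questions at once is familiar from time-space tradeoffs. Our contribution is to combine these tools into lower bounds that survive arbitrary pre-processing.

\section{Preliminaries}\label{sec:prelim}

Graphs are undirected and have positive real weights. The weighted adjacency matrix is $W$, and the Laplacian is $L=\diag(W\one)-W$. A \emph{node update} inserts or deletes a node together with its edges. An \emph{edge update} inserts, deletes or reweights one edge. A \emph{label update} changes one entry of $b$. If $M$ has full column rank, then $M^\dagger=(M^\top M)^{-1}M^\top$. If $B$ and $B+PQ^\top$ are nonsingular, Woodbury's formula states that
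\begin{equation}\label{eq:wood}
(B+PQ^\top)^{-1}=B^{-1}-B^{-1}P\,(I+Q^\top B^{-1}P)^{-1}Q^\top B^{-1}.
\end{equation}

\paragraph{Algorithms.}
An algorithm has countably many real registers and an unlimited discrete memory. At unit cost it can apply $+,-,\times,\div,\sqrt{\ }$ to registers, compare them, round one to an integer, copy or print one, or load a constant. Constants come from a countable set that contains $\mathbb Q$ and does not depend on the input values. Discrete computation is free. Updates may use random bits, but answers must always be correct.

\emph{Pre-processing} is an arbitrary function from the initial input to the memory contents. Afterwards the initial input is available only through the memory. The algorithm has \emph{space} $S\le\infty$ if at most $S$ real registers are carried from one operation to the next. It has \emph{amortized time} $u$ if for each initial input there is a finite $C_0$ such that every sequence of $j$ operations has expected cost at most $C_0+ju$. Different kinds of operations may be charged different amounts. The algorithm may depend on the dimensions in any way.

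\paragraph{Tensors.}
A tensor is a bilinear map between finite-dimensional complex spaces. Real bilinear maps are regarded as complex ones. The \emph{rank} of $t$ is the least $R$ such that $t(X,Y)=\sum_{i=1}^R \ell_i(X)\ell'_i(Y)\,v_i$ for linear forms $\ell_i,\ell_i'$ and vectors $v_i$. The \emph{border rank} $\br(t)$ is the least $R$ such that $t$ is a limit of tensors of rank at most $R$. A \emph{restriction} of $t$ is obtained by applying linear maps to its two arguments and its value. We write $\mm{a,w,c}$ for the product of an $a\times w$ and a $w\times c$ matrix, and $T\odot t$ for $T$ independent copies of $t$.

Multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix takes $n^{\omega(x,y,z)+o(1)}$ operations. The function $\omega(x,y,z)$ is the same over all fields of characteristic zero. It is symmetric, homogeneous, convex and continuous~\cite{LR,BCS}. With $\omega=\omega(1,1,1)$, it follows that
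\begin{equation}\label{eq:sym}
\omega(x,y,z)\ge (x+y+z)\,\omega/3 .
\end{equation}
An $n\times n$ matrix can be inverted in $n^{\omega+o(1)}$ operations. The \emph{dual exponent} $\alpha$ is the largest $\rho$ with $\omega(1,\rho,1)=2$. Currently $\omega\le 9/4$~\cite{OAI} and $\alpha\ge1/2$ (see~\cite{ANV}).

We use the following consequence of the work of Bini and Sch\"onhage~\cite{Bin,Sch}. For positive integers $T$ and $q$,
\begin{equation}\label{eq:sch}
\br(T\odot\mm{a,w,c})\le qT\quad\Longrightarrow\quad \omega(\log a,\log w,\log c)\le\log q .
\end{equation}
The case $T=1$ is Bini's theorem in rectangular form. In general, induction gives $\br(T\odot\mm{a^k,w^k,c^k})\le q^kT$. One then applies the case $T=1$ to a single copy and lets $k\to\infty$.

\paragraph{Geometry.}
We use three facts about semialgebraic sets~\cite{vdD}. Their projections are semialgebraic. Those of positive measure have nonempty interior. A semialgebraic relation has a semialgebraic choice function, and this function is $C^2$ on a dense open subset of the interior of its domain.

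Over $\mathbb C$, the Euclidean and Zariski closures of a constructible set coincide. Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point~\cite{Bor}.

\section{Removing the pre-processing phase}\label{sec:remove}

No single prescribed update is hard, because its answer can be stored in advance. We therefore consider a family of updates to one initial input. In the next definition, $z$ stands for the initial input and $\delta$ for the weights in an update.

\begin{definition}
Let $\Omega\subseteq\R^N$ be nonempty and open. Let $f(z,\delta)$ be a vector-valued rational map on $\R^N\times\R^k$ such that, for each $z\in\Omega$, it is defined for almost all $\delta$. An algorithm \emph{evaluates $f$ in rounds} if, after pre-processing any $z\in\Omega$, it repeatedly receives a point $\delta\in[1,2]^k$ at which $f(z,\delta)$ is defined and prints $f(z,\delta)$.
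\end{definition}

A \emph{program} is a finite list of gates together with a list of outputs. Each gate applies one of $+,-,\times,\div,\sqrt{\ }$ to inputs, constants or earlier gates. Each output is an input, a constant or a gate. A program is \emph{defined} at a point if all its divisors are nonzero and all its radicands are positive there. There are countably many programs.

A run of an algorithm yields a program. We record its arithmetic instructions, drop comparisons, treat integers produced by rounding or discrete computation as constants, and replace $\sqrt0$ by $0$. The inputs are the data received during the run and the old register contents that it reads. A run of cost $C$ has at most $C$ gates and reads at most $2C$ registers. On the values that occurred in the run, the program is defined and reproduces what was printed.

In Lemmas~\ref{lem:prog} and~\ref{lem:hess}, an algorithm evaluates $f$ in rounds with amortized time $u\ge1$ per round and space $S$. We put
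\[
s=\min(S,8u),
\]
and we fix an integer $T\ge1$ and a dense open set $\mathcal D\subseteq(\R^k)^T$. A tuple $(\delta_1,\dots,\delta_T)\in\mathcal D$ is \emph{admissible} if all its coordinates are rational numbers in $[1,2]$. For such a tuple we write
\[
F(z)=\bigl(f(z,\delta_1),\dots,f(z,\delta_T)\bigr).
\]
The first lemma says that $T$ different rounds can be served by the \emph{same} $s$ stored numbers, even when the space is unlimited.

\begin{lemma}\label{lem:prog}
For every $z\in\Omega$ there are an admissible tuple, a program $\Gamma$ with at most $s$ inputs and $4Tu$ gates, and a point $p$ at which $\Gamma$ is defined, such that $\Gamma(p)=F(z)$.
\end{lemma}

\begin{proof}
Pre-process $z$, and run the algorithm on independent uniform points of $[1,2]^k$. The first $j$ rounds have expected cost at most $C_0+ju$. Taking $j$ large, we find a round of expected cost at most $2u$. Fix the earlier points and random bits so that the conditional expected cost of this round is at most $2u$. The memory at the start of the round is now fixed.

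With probability at least $1/2$ the round costs at most $4u$. It then yields a program with at most $4u$ gates, whose inputs are $\delta$ and the contents of at most $s$ registers. There are countably many choices of the program and the list of registers, so one choice has positive probability. Call its program $\Gamma_0$, and let $p$ be the contents of its registers.

Consider the set of $\delta\in[1,2]^k$ at which $\Gamma_0(p,\delta)$ and $f(z,\delta)$ are defined and equal. It is semialgebraic and has positive measure, so it contains a nonempty open set $O$. The nonempty open set $O^T\cap\mathcal D$ contains a rational tuple $(\delta_1,\dots,\delta_T)$. Let $\Gamma$ consist of $T$ copies of $\Gamma_0$ that share the inputs $p$, where copy $t$ has the constants $\delta_t$ in place of $\delta$.
\end{proof}

\begin{definition}
Let $\X(R,s)$ be the closure of the set of tensors $t_1+t_2$, where $t_1$ has rank at most $R$ and the values of $t_2$ lie in a subspace of dimension at most $s$.
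\end{definition}

For each format of tensors, $\X(R,s)$ is the closure of the image of a polynomial map. Hence it is defined by polynomial equations. A restriction of a member of $\X(R,s)$ is again a member. The \emph{Hessian} of a map $F$ at $z$ is the tensor
\[
H_F(z)(X,Y)=\frac{\partial^2}{\partial\varepsilon\,\partial\eta}F(z+\varepsilon X+\eta Y)\Big|_{\varepsilon=\eta=0}.
\]

\begin{lemma}\label{lem:hess}
There is an admissible tuple such that $H_F(z)\in\X(8Tu,s)$ at every $z\in\R^N$ where $F$ is defined, whether or not $z\in\Omega$.
\end{lemma}

\begin{proof}
For an admissible tuple and a program $\Gamma$ with at most $s$ inputs and $4Tu$ gates, consider the set of $z$ such that $\Gamma(p)=F(z)$ for some $p$, with both sides defined. This set is semialgebraic. By Lemma~\ref{lem:prog}, these countably many sets cover $\Omega$, so one has nonempty interior. Fix its tuple and program. By semialgebraic choice, there are a nonempty open set $\Omega'$ and a $C^2$ map $p$ on it such that $\Gamma(p(z))=F(z)$ for all $z\in\Omega'$.

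Fix $z\in\Omega'$. Each gate has the form $g=\varphi(g_1,g_2)$, where $\varphi$ is smooth at the relevant point. A square root simply ignores $g_2$. The chain rule gives
\begin{align*}
H_g&=(\partial_1\varphi)\,H_{g_1}+(\partial_2\varphi)\,H_{g_2}+\beta_g,\\
\beta_g(X,Y)&=\sum_{i,j\in\{1,2\}}(\partial_i\partial_j\varphi)\,dg_i(X)\,dg_j(Y).
\end{align*}
The bilinear form $\beta_g$ has rank at most $2$. By induction, the Hessian of every output is a linear combination of the forms $\beta_g$ and the Hessians $H_{p_i}$ of the inputs. Thus there are vectors $v_g$ and $v'_i$ with
\[
H_F(z)=\sum_g\beta_g\,v_g+\sum_{i}H_{p_i}(z)\,v'_i .
\]
The first sum has rank at most $8Tu$. The second takes values in the span of at most $s$ vectors. So $H_F(z)\in\X(8Tu,s)$ for all $z\in\Omega'$.

Substituting $H_F(z)$ into a polynomial equation of $\X(8Tu,s)$ gives a rational function of $z$. It vanishes on $\Omega'$, and hence wherever $F$ is defined.
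\end{proof}

Lemma~\ref{lem:hess} lets us compute the Hessian at a convenient point, even one that does not come from a graph. It remains to remove the subspace contributed by the memory.

\begin{lemma}\label{lem:erase}
If $T\odot\mm{2a,w,2c}\in\X(R,s)$ and $s\le Tac/2$, then
\[
\br\bigl(\lceil T/2\rceil\odot\mm{a,w,c}\bigr)\le R .
\]
\end{lemma}

\begin{proof}
We may assume that $s$ is an integer. Let $t=T\odot\mm{2a,w,2c}$. Its values are tuples $(Z_1,\dots,Z_T)$ of $2a\times2c$ matrices, with $Z_j=X_jY_j$. Let $E$ be the space of all tuples of this shape.

Consider the pairs $(t',V)$ in which $V\subseteq E$ has dimension $s$ and $t'$ is the sum of a tensor of rank at most $R$ and a tensor with values in $V$. They form a constructible subset of the product of the tensor space and a Grassmannian. Let $\mathcal P$ be its closure. Since the Grassmannian is compact and $t\in\X(R,s)$, the set
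\[
\mathcal V=\{V:(t,V)\in\mathcal P\}
\]
is a nonempty projective variety.

For invertible upper triangular matrices $P_j$ and $Q_j$, the change of coordinates
\[
(X_j,Y_j,Z_j)\mapsto(P_jX_j,\ Y_jQ_j^\top,\ P_jZ_jQ_j^\top),\qquad j=1,\dots,T,
\]
fixes $t$ and preserves $\mathcal P$. These changes form a connected solvable group acting on $\mathcal V$. By Borel's theorem it fixes some $V\in\mathcal V$.

The diagonal subgroup acts on the coordinates of $E$ by distinct characters, so $V$ is spanned by coordinate vectors. By triangularity, if $V$ contains position $(i,l)$ of a block, then it contains every position $(i',l')$ of that block with $i'\le i$ and $l'\le l$. Call a block \emph{bad} if $V$ contains a position in its lower right $a\times c$ corner. A bad block contributes more than $ac$ to $\dim V$. So at most $T/2$ blocks are bad.

Let $\pi$ project $E$ onto the lower right corners of $\lceil T/2\rceil$ blocks that are not bad. Then $\pi(V)=0$, and $\pi\circ t$ restricts to $\lceil T/2\rceil\odot\mm{a,w,c}$. Choose pairs $(t_\nu,V_\nu)$ in the constructible set above that converge to $(t,V)$. Let $\pi_\nu$ be the orthogonal projection onto $V_\nu^\perp$ followed by $\pi$. Then $\pi_\nu\to\pi$ and $\pi_\nu(V_\nu)=0$. Hence the tensors $\pi_\nu\circ t_\nu$ have rank at most $R$ and converge to $\pi\circ t$.
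\end{proof}

\section{The rank of an update determines its cost}\label{sec:rank}

We now prove a converse to the main theorem of~\cite{Che}. The lower bound needs only one update direction, which may have any structure and is known to the algorithm in advance.

\begin{theorem}\label{thm:rank}
Let $r\le m\le n$, where $m=n^{\mu+o(1)}$, $r=n^{\rho+o(1)}$ and $\rho>0$. Consider algorithms that print $M^\dagger$ after each update of an $n\times m$ matrix $M$ that keeps full column rank.
\begin{enumerate}
\item For each $n$, fix any real $n\times m$ matrix $U$ of rank $r$ and any nonempty open set of initial matrices. Suppose that the updates $M\leftarrow M+\lambda U$, $\lambda\in\R$, are supported in amortized time $nm\cdot n^{\tau+o(1)}$ and space $nm\cdot n^{\sigma+o(1)}$, where $\tau\ge0$ and $0\le\sigma\le\infty$. If $\theta=\min(\sigma,\tau)$ is less than $\rho$, then
\[
1+\mu+\tau\ \ge\ \omega(\mu,\rho-\theta,1).
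\]
\item All updates $M\leftarrow M+PQ^\top$, where $P$ and $Q$ have $r$ columns, can be supported in worst-case time $n^{\omega(\mu,\rho,1)+o(1)}$ and space $O(nm)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $\epsilon>0$ with $\theta+\epsilon<\rho$, and put
\[
T=\lceil n^{\theta+\epsilon}\rceil,\qquad a=\lfloor m/6\rfloor,\qquad w=\lfloor r/(3T)\rfloor,\qquad c=\lfloor n/12\rfloor .
\]
A round adds $\lambda U$, records the answer, and subtracts $\lambda U$. This evaluates $f(M,\lambda)=(M+\lambda U)^\dagger$ in rounds, with $u\le nm\cdot n^{\tau+o(1)}$. For large $n$ we have $s=\min(S,8u)\le Tac/2$. Let $\mathcal D$ be the set of tuples with distinct entries. Lemma~\ref{lem:hess} gives distinct $\lambda_1,\dots,\lambda_T\in[1,2]$ such that every Hessian of
\[
F(M)=\bigl((M+\lambda_tU)^\dagger\bigr)_{t=1}^T
\]
lies in $\X(8Tu,s)$. We show that one of them restricts to $T\odot\mm{2a,w,2c}$.

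The pseudoinverse is equivariant under orthogonal changes of basis on both sides. So we may assume that $U$ is diagonal, with entries $\gamma_1,\dots,\gamma_r>0$ followed by zeros. Choose disjoint sets $K_1,\dots,K_T\subseteq\{1,\dots,r\}$ of size $w$, and let $K$ be their union. Choose $I\subseteq\{1,\dots,m\}\setminus K$ of size $2a$. Both $K$ and $I$ have at most $m/3$ elements. Choose a set $J$ of size $2c$ and a number $e$ as follows:
\begin{itemize}
\item if $n\le2m$, take $J\subseteq\{1,\dots,m\}\setminus(I\cup K)$ and $e=1$;
\item if $n>2m$, take $J\subseteq\{m+1,\dots,n\}$ and $e=2$.
\end{itemize}
The functions $\xi\mapsto(\xi+\lambda_t)^{-e}$ have distinct poles, so they are linearly independent. Hence there are $\xi_1,\dots,\xi_T>0$ for which the matrix $\bigl((\xi_j+\lambda_t)^{-e}\bigr)_{t,j}$ is nonsingular.

Let $M_0$ be the diagonal $n\times m$ matrix with entry $\gamma_k\xi_j$ at each $k\in K_j$ and entry $1$ at the other diagonal positions. The top $m\times m$ block of $M_0+\lambda_tU$ is diagonal with positive diagonal entries. Let $D_t$ be its inverse. Let the first direction $X$ be supported on rows $I$ and columns $K$, and let $Y$ be a matrix supported on rows $K$ and columns $J$.

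If $e=1$, take $Y$ as the second direction. The last $n-m$ rows stay zero, so the pseudoinverse is the inverse of the top block, padded with zeros. The coefficient of $\varepsilon\eta$ in that inverse is
\[
D_tXD_tYD_t+D_tYD_tXD_t .
\]
The second term vanishes on the rows $I$.

If $e=2$, take $Y^\top$ as the second direction, and write $B=D_t^{-1}+\varepsilon X$ for the top block. The columns $J$ of the pseudoinverse are $\eta(B^\top B+\eta^2YY^\top)^{-1}Y$. Their coefficient of $\varepsilon\eta$ is
\[
-D_tXD_t^2Y-D_t^2X^\top D_tY .
\]
Again the second term vanishes on the rows $I$.

In both cases, the $(I,J)$ block of the $t$-th component of $H_F(M_0)$ equals $XD_t^eY$, up to invertible diagonal factors on the left and right. Remove these factors, and rescale column $k$ of $X$ by $\gamma_k^e$. We obtain
\[
\sum_{j=1}^T(\xi_j+\lambda_t)^{-e}X_jY_j,\qquad t=1,\dots,T,
\]
where $X_j$ is the $(I,K_j)$ block of $X$ and $Y_j$ is the $(K_j,J)$ block of $Y$. By the choice of the $\xi_j$, linear combinations of these matrices give each $X_jY_j$ separately. Thus $T\odot\mm{2a,w,2c}\in\X(8Tu,s)$.

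By Lemma~\ref{lem:erase}, $\br(\lceil T/2\rceil\odot\mm{a,w,c})\le8Tu$. By~\eqref{eq:sch},
\[
\omega(\log_na,\log_nw,\log_nc)\le\log_n\lceil16u\rceil .
\]
Let $n\to\infty$, and then let $\epsilon\to0$.

(2) This is the standard use of~\eqref{eq:wood}. Store $M$, $C=(M^\top M)^{-1}$ and $M^\dagger$. For $M'=M+PQ^\top$ and $Z=M^\top P$, we have
\[
M'^\top M'=M^\top M+QZ^\top+(Z+QP^\top P)Q^\top .
\]
So~\eqref{eq:wood} gives the new inverse as $C'=C+E_1E_2^\top$, where $E_1$ and $E_2$ have $2r$ columns. Then
\[
M'^\dagger=M^\dagger+E_1(ME_2)^\top+(C'Q)P^\top .
\]
This takes one $2r\times2r$ inversion and a constant number of products whose dimensions are, in some order, $O(n)$, $O(m)$ and $O(r)$.
\end{proof}

Taking $\sigma=0$, or taking $\tau=0$, makes $\theta=0$ and gives matching bounds.

\begin{corollary}
For every update direction of rank $n^{\rho+o(1)}$, the optimal exponent of the update time in space $(nm)^{1+o(1)}$ is $\omega(\mu,\rho,1)$. With unlimited space, time $(nm)^{1+o(1)}$ is possible if and only if $\omega(\mu,\rho,1)=1+\mu$. For square matrices this condition is $\rho\le\alpha$.
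\end{corollary}

\section{Regression with the Laplacian and the adjacency matrix}\label{sec:graphs}

Theorem~\ref{thm:rank} assumes that the initial matrix ranges over an open set of all matrices, so it does not apply directly to Laplacians. On the other hand, a new node can have different weights on different edges. The next lemma handles symmetric matrices and uses this freedom. It finds one large matrix product in the Hessian instead of many independent ones, which strengthens the bound for large space.

\begin{lemma}\label{lem:block}
Let $U(\delta)$ be a symmetric $N\times N$ matrix that is rational in $\delta\in\R^{2h}$ and defined on $[1,2]^{2h}$. Suppose that in an orthonormal basis independent of $\delta$,
\begin{equation}\label{eq:form}
U(\delta)=0_{4a}\oplus\bigl(\diag(\delta)\otimes I_w\bigr)\oplus U'(\delta).
\end{equation}
Suppose that an algorithm evaluates $f(A,\delta)=(A+U(\delta))^{-1}$ in rounds, for $A$ in a nonempty open set of symmetric matrices, with amortized time $u$ and space $S$. If $\min(S,8u)\le h^2a^2/2$, then
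\[
\br(\mm{ha,w,ha})\le8h^2u .
\]
\end{lemma}

\begin{proof}
Write $\delta=(\delta^{(1)},\dots,\delta^{(2h)})$. Let $C(\delta)$ be the upper right $h\times h$ block of $(\diag(\delta)+\one\one^\top)^{-1}$. By~\eqref{eq:wood},
\[
C(\delta)_{ij}=-\frac{1}{\delta^{(i)}\,\delta^{(h+j)}\,\bigl(1+\sum_l1/\delta^{(l)}\bigr)} .
\]
These $T=h^2$ functions are linearly independent. Hence the tuples for which $C(\delta_1),\dots,C(\delta_T)$ form a basis of the $h\times h$ matrices make up a dense open set $\mathcal D$. Take the admissible tuple given by Lemma~\ref{lem:hess}.

In the basis of~\eqref{eq:form}, put
\[
A_0=I_{4a}\oplus(\one\one^\top\otimes I_w)\oplus\kappa I,
\]
where $\kappa$ is so large that every $\kappa I+U'(\delta_t)$ is nonsingular. The matrix $G_t=(A_0+U(\delta_t))^{-1}$ is block diagonal. Its first block is the identity, and its second is $(\diag(\delta_t)+\one\one^\top)^{-1}\otimes I_w$.

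Split the coordinates of the first block into sets $I$ and $J$ of size $2a$. Let $K_1,\dots,K_{2h}$ be the groups of $w$ coordinates in the second block. Let $X$ be the symmetric matrix with blocks $X_i$ at $(I,K_i)$ for $i\le h$, their transposes, and zeros elsewhere. Define $Y$ likewise, with blocks $Y_j$ at $(K_{h+j},J)$ for $j\le h$.

The $t$-th component of $H_F(A_0)(X,Y)$ is $G_tXG_tYG_t+G_tYG_tXG_t$. The second term vanishes on the rows $I$, so the $(I,J)$ block is
\[
\sum_{i,j=1}^hC(\delta_t)_{ij}\,X_iY_j .
\]
Since the $C(\delta_t)$ form a basis, linear combinations of these blocks give all $h^2$ products $X_iY_j$. These are the blocks of a single matrix product, namely of the $X_i$ stacked vertically and the $Y_j$ placed side by side. Hence $\mm{2ha,w,2ha}\in\X(8h^2u,\min(S,8u))$. Now apply Lemma~\ref{lem:erase} to this single copy.
\end{proof}

\begin{theorem}\label{thm:lap}
Let $0<\rho\le1$. Consider graphs with at most $n$ nodes, under insertions and deletions of nodes of degree at most $n^\rho$. The other nodes may have any degree.
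\begin{enumerate}
\item Suppose that an algorithm prints $L^\dagger$ after each update, in amortized time $n^{2+\tau+o(1)}$ and space $n^{2+\sigma+o(1)}$, where $\tau\ge0$ and $0\le\sigma\le\infty$. If $\theta=\min(\sigma,\tau)$ is less than $2\rho$, then
\begin{equation}\label{eq:main}
2+\tau+\theta\ \ge\ \omega\Bigl(1+\frac\theta2,\ \rho-\frac\theta2,\ 1+\frac\theta2\Bigr).
\end{equation}
This holds even if the graph always stays connected.
\item $L^\dagger$ can be maintained in worst-case time $n^{\omega(1,\rho,1)+o(1)}$ and space $O(n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $\epsilon>0$ with $\theta/2+\epsilon<\rho$, and put
\[
N=\lfloor n/2\rfloor-1,\quad a=\lfloor N/8\rfloor,\quad h=\lceil n^{\theta/2+\epsilon}\rceil,\quad w=\Bigl\lfloor\frac{\min(n^\rho,N/2)}{2h}\Bigr\rfloor-1 .
\]
The initial graph is the complete graph on $\{0,1,\dots,N\}$, with arbitrary positive weights. Let $A$ be its Laplacian with row and column $0$ removed. The map from weights to $A$ is a linear isomorphism onto the symmetric $N\times N$ matrices. So $A$ ranges over a nonempty open set of them.

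Choose $2h$ disjoint groups of $w+1$ nodes in $\{1,\dots,N\}$. Given $\delta\in[1,2]^{2h}$, let $d\in\R^N$ equal $\delta^{(l)}$ on group $l$ and $0$ outside the groups. A round inserts a node $v$, joined to each node $i$ in the groups with weight $d_i$. It records the answer and then deletes $v$. The degree of $v$ is at most $n^\rho$.

While $v$ is present, the Laplacian without row and column $0$ is
\[
\bar L=\begin{pmatrix}A+\diag(d)&-d\\-d^\top&\one^\top d\end{pmatrix}.
\]
By the Schur complement formula, the upper left block of $\bar L^{-1}$ is $(A+U(\delta))^{-1}$, where
\[
U(\delta)=\diag(d)-\frac{dd^\top}{\one^\top d}.
\]
The graph is connected, so $x=L^\dagger(e_j-e_0)$ satisfies $Lx=e_j-e_0$. So does $x-x_0\one$, which vanishes at node $0$. Therefore, for $1\le i,j\le N$,
\begin{equation}\label{eq:ground}
\bigl((A+U(\delta))^{-1}\bigr)_{ij}=(e_i-e_0)^\top L^\dagger(e_j-e_0).
\end{equation}
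With $O(n^2)$ extra operations per round, the algorithm thus evaluates $(A+U(\delta))^{-1}$ in rounds, with $u\le n^{2+\tau+o(1)}$.

The matrix $U(\delta)$ is zero on the coordinates outside the groups, of which there are at least $4a$. On the $w$-dimensional space of vectors that are supported on group $l$ and sum to zero, it acts as the scalar $\delta^{(l)}$. These subspaces are mutually orthogonal and independent of $\delta$. Since $U(\delta)$ is symmetric, it has the form~\eqref{eq:form}.

For large $n$ we have $\min(S,8u)\le n^{2+\theta+o(1)}\le h^2a^2/2$. Lemma~\ref{lem:block} and~\eqref{eq:sch} give, as $n\to\infty$,
\[
\omega\Bigl(1+\frac\theta2+\epsilon,\ \rho-\frac\theta2-\epsilon,\ 1+\frac\theta2+\epsilon\Bigr)\le\theta+2\epsilon+2+\tau .
\]
Let $\epsilon\to0$.

(2) Let $\Pi=\sum_C\one_C\one_C^\top/|C|$, where $C$ runs over the connected components. This is the orthogonal projection onto $\ker L$, so $L^\dagger=(L+\Pi)^{-1}-\Pi$. We store the graph and $(L+\Pi)^{-1}$.

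Adding an isolated node appends a diagonal entry $1$ to $L+\Pi$. Giving that node $\Delta$ edges changes $L$ by $\Delta$ terms of rank one, and changes $\Pi$ by at most $\Delta+2$ such terms. A graph search finds these terms in $O(n^2)$ time. Formula~\eqref{eq:wood} then updates the inverse within the stated time. A deletion reverses these steps.
\end{proof}

\begin{corollary}\label{cor:lap}
For maintaining $L^\dagger$ under node updates, the following hold.
\begin{enumerate}
\item In space $n^{2+o(1)}$, the optimal exponent for nodes of degree at most $n^\rho$ is $\omega(1,\rho,1)$. For unrestricted degrees it is $\omega$, the exponent of recomputation.
\item With unlimited space, time $n^{2+o(1)}$ is possible for nodes of degree at most $n^\rho$ if and only if $\rho\le\alpha$. For unrestricted degrees it is possible if and only if $\omega=2$.
\item With unlimited space and unrestricted degrees, the exponent is at least $2+\tau_0$.
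\end{enumerate}
\end{corollary}

\begin{proof}
For the first two claims, $\theta=0$ and the two parts of Theorem~\ref{thm:lap} match. For the third we may assume $\tau<2$. With $\rho=1$, inequalities~\eqref{eq:main} and~\eqref{eq:sym} give
\[
2+\tau\ \ge\ \omega-(1-\omega/6)\,\theta .
\]
Since $\theta\le\tau$, we obtain $(2-\omega/6)\,\tau\ge\omega-2$, that is, $\tau\ge\tau_0$.
\end{proof}

\begin{remark}
The algorithm need not store or print $L^\dagger$. The right side of~\eqref{eq:ground} equals $(R_{i0}+R_{j0}-R_{ij})/2$, where $R_{ij}=(e_i-e_j)^\top L^\dagger(e_i-e_j)$ is the effective resistance. So~\eqref{eq:main} also holds if, instead of printing $L^\dagger$, the algorithm returns a requested entry of $L^\dagger$, or a requested effective resistance, in amortized time $n^{\tau+o(1)}$.
\end{remark}

We turn to algorithms that print only the regression solution. Note that an algorithm that stores $M^\dagger$ handles a label update in $O(m)$ time, by adding a multiple of one column to $x$. For the adjacency matrix, the method of~\cite{Che} thus gives $O(n^2)$ time per node update and $O(n)$ time per label update.

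\begin{theorem}\label{thm:sol}
Suppose that an algorithm for graphs with at most $n$ nodes prints $x=M^\dagger b$ after each operation, and that one of the following holds for some $\tau\ge0$.
\begin{enumerate}
\item $M=L$, node updates take amortized time $n^{2+\tau+o(1)}$, and label updates take amortized time $n^{1+\tau+o(1)}$.
\item $M=L$, the vector $b$ is fixed, and edge updates take amortized time $n^{1+\tau+o(1)}$.
\item $M=W$, the vector $b$ is fixed, and edge updates take amortized time $n^{1+\tau+o(1)}$.
\end{enumerate}
Then $\tau\ge\tau_0$. If the space is $n^{2+o(1)}$, then $\tau\ge\omega-2$.
\end{theorem}

\begin{proof}
Assume $\tau<2$, and take the parameters and groups from the proof of Theorem~\ref{thm:lap} with $\rho=1$. In each case we evaluate $(A+U(\delta))^{-1}$ in rounds, in amortized time $n^{2+\tau+o(1)}$, for some $U(\delta)$ of the form~\eqref{eq:form}. No extra registers are kept between rounds. Inequality~\eqref{eq:main} then follows as before, and the calculation in Corollary~\ref{cor:lap} gives both conclusions.

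(1) After inserting $v$, set $b=e_j-e_0$ for $j=1,\dots,N$ in turn, and then delete $v$. By~\eqref{eq:ground}, the differences $x_i-x_0$ give column $j$ of the required inverse. A round uses two node updates and $O(n)$ label updates.

(2) Keep $v$ in the graph permanently, initially with unit weights. At the start of a round, set its weights to $d$ by at most $N$ edge updates. Include one more node $y$, attached by a single edge of weight $1$, and fix $b=e_y-e_0$. The node $y$ can be moved to a new neighbor by one insertion followed by one deletion.

When $y$ is attached to $j$, the equation of $Lx=b$ at $y$ reads $x_y-x_j=1$. The remaining equations then form the Laplacian system of the graph without $y$, with right side $e_j-e_0$. So the differences $x_i-x_0$ again give column $j$. A round uses $O(n)$ edge updates.

(3) Let $A$ range over the symmetric positive definite matrices with positive entries, and let $U(\delta)=\diag(d)$. This also has the form~\eqref{eq:form}. Use the bipartite graph on $2N+2$ nodes with
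\[
W=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}A+\diag(d)&e_j\\0&1\end{pmatrix},
\]
and fix $b=e_{N+1}$. The matrix $W$ is nonsingular. The second half of $x$ is $B^{-1}e_{N+1}$, whose first $N$ entries are $-(A+\diag(d))^{-1}e_j$. A round adds $d$ to the weights on the diagonal of $A$, moves $j$ through $1,\dots,N$, and subtracts $d$ again. This takes $O(n)$ edge updates. If an edge update must state the new weight rather than the increment, we also keep the $N$ diagonal entries of $A$, which does not affect the exponent of the space.
\end{proof}

If $\omega=2$, recomputing $L^\dagger$ after each node update achieves case~(1) with $\tau=0$. Hence the Laplacian admits the node and label update times of the adjacency matrix, up to factors $n^{o(1)}$, if and only if $\omega=2$.

\begin{remark}
The bounds for space $n^{2+o(1)}$ hold even if the algorithm knows the whole update sequence. Fix an admissible tuple in advance and repeat its $T$ rounds periodically. Some run has a period of cost at most $2Tu$, and the program of that period has at most $S$ inputs. This proves Lemma~\ref{lem:prog} with $s=S$, and the rest is unchanged. The exponent $\omega-1$ in Theorem~\ref{thm:sol} equals that of the look-ahead algorithm for nonsingular matrices in~\cite{BNS}.
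\end{remark}

One natural case remains open. Suppose that an algorithm prints only $L^\dagger b$, for a single vector $b$, and may spend quadratic time on every operation. Its answers are then much shorter than the part of the memory that it reads, and our argument gives no lower bound. We also do not know whether the exponent $\omega$ in Corollary~\ref{cor:lap} remains optimal when the space is unlimited.

\section{Conclusion}\label{sec:conclusion}

We showed that the low-rank condition in dynamic graph regression reflects the true cost of maintaining a pseudoinverse. In space nearly linear in the size of the matrix, an update of rank $r$ costs as much as a matrix product with inner dimension $r$, whatever was computed beforehand. For the Laplacian under general node updates, this makes recomputation optimal, and almost quadratic update time in any amount of space is equivalent to $\omega=2$. The same method shows that, unless $\omega=2$, maintaining the regression solution under edge updates takes polynomially more time than printing it.

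\end{document}
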